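# The Size of Universal Equivariant Networks with Point-wise Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layers of an equivariant network with point-wise activations are essentially permutation representations. The known way to make such networks universal for an arbitrary finite group is to use the regular representation, whose dimension can be $n!$ for a group of degree $n$. We study how much of it is needed.

First, we construct an explicit $S_n$-set $\Omega_n$ of size $2^{O(n)}$ such that, for every $G\le S_n$ and every $G$-set $X$, deep networks with hidden features indexed by $X\times\Omega_n$ approximate all continuous equivariant maps on $\mathbb R^X$. Second, we prove a lower bound for every permutation group, valid for all activations, depths and numbers of channels. On tensors of order four, universality requires a hidden representation of dimension $a(G)^{\Omega(1)}$, where $a(G)$ is the largest order of an elementary abelian subgroup. In particular, the factor $2^{O(n)}$ is optimal. Third, for every primitive group of degree $n$ we show that the least dimension sufficient for these tensors is $(n\,a(G))^{\Theta(1)}$.

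## 1 Introduction

Equivariant networks impose a symmetry on each of their layers, so their design starts with a choice of hidden representations. Pacini et al. (2024), extending Wood & Shawe-Taylor (1996), classified the choices compatible with point-wise activations. For a finite group $G$ they are, up to signs and scalings, the sums of spaces $\mathbb R^{G/H}$. Those authors observed that standard architectures use very few of these spaces, and asked what networks built from the others can express.

The most basic version of this question concerns universality. The regular representation $\mathbb R^G$ always suffices (Ravanbakhsh, 2020), but its dimension is the order of the group. Tensors of high order also suffice, but for the alternating group $A_n$ their order must be at least $(n-2)/2$ (Maron et al., 2019). Both options cost $2^{\Theta(n\log n)}$ in the worst case for groups of degree $n$. To our knowledge, no smaller construction has been available for general groups and inputs, nor a lower bound covering all groups and all admissible representations.

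We provide both, and show that they lead to a tight answer for every primitive group. The upper bound rests on a structural fact: every permutation group has a labelling, of $O(1)$ bits per point, whose stabilizer is built from symmetric and alternating groups in a simple way. The lower bound hides a system of linear equations in an abelian subgroup.

Our results have limitations. They concern finite groups and expressivity, and say nothing about training. The constants in the exponents are far from optimized, so the construction settles the order of growth but is not a practical architecture. For imprimitive groups the upper and lower bounds need not match.

The contributions are:

1. a universality theorem with hidden dimension $2^{O(n)}|X|$, for every $G\le S_n$ and every input $\mathbb R^X$;
2. a lower bound for every permutation group, in terms of its elementary abelian subgroups;
3. for all primitive groups and tensors of fixed order at least four, the least universal dimension up to a polynomial, together with the least number of neurons that separates all orbits.

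Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems, Section 5 derives general consequences, and Section 6 treats specific kinds of data. Section 7 lists open problems. The theorems are proved in the Appendix.

## 2 Related Work

Universality for arbitrary finite groups has been obtained by averaging over the group (Yarotsky, 2022; Ravanbakhsh, 2020) and through tensors of high order (Maron et al., 2019; Keriven & Peyré, 2019). Small universal architectures exist in special cases, notably for sets (Zaheer et al., 2017; Segol & Lipman, 2020), where approximation rates are also known (Siegel et al., 2026). Pacini et al. (2025, 2026) relate approximation to separation for general hidden representations, and identify the size of the known universal ones as a central drawback. Ông & Bökman (2026) ask which combinations of homogeneous spaces approximate equivariant maps most efficiently. Our passage from separation to approximation is the usual Stone–Weierstrass argument, as in Azizian & Lelarge (2021) and Pacini et al. (2026). The new part is the separation.

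Features indexed by vertex subsets appear in Cotta et al. (2021), whose universality result assumes the reconstruction conjecture, and in the refinement algorithm of Curticapean et al. (2026).

Single-exponential *algorithms* are known for isomorphism of graphs (Goldberg, 1983), hypergraphs (Luks, 1999) and general combinatorial objects (Schweitzer & Wiebking, 2019). They make arbitrary choices, such as generators of a group, which equivariant layers cannot make. We adapt the doubling, halving and dynamic programming of Luks to a setting without choices. Our structural lemma is in the tradition of Babai et al. (1997), and its use of large primes goes back to Jordan. The game we use is a version of Hella's (1996) bijective pebble game.

The closest lower bounds are those of Cai et al. (1992) and those for symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020, 2022). The latter rely on support theorems for symmetric groups and their close relatives. Our bound needs no support theorem. It combines a counting argument with the width method of Ben-Sasson & Wigderson (2001) and Grigoriev (2001).

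## 3 Preliminaries

### 3.1 Groups and Representations

All groups and $G$-sets are finite, $[n]=\{1,\dots,n\}$, and logarithms are in base 2. A $G$-set $X$ defines the representation $\mathbb R^X$, with $(gx)_{gu}=x_u$. Tensors of order $d$ correspond to $X=[n]^d$. We write $G_z$ for the stabilizer of an object $z$, and $G_{(F)}$ for the point-wise stabilizer of a set $F$.

A transitive group is *primitive* if it preserves no non-trivial partition. A group is *elementary abelian* if it is isomorphic to $\mathbb Z_p^r$ for a prime $p$. Let $a(G)$ be the largest order of an elementary abelian subgroup of $G$. For instance, $a(S_n)=2^{\Theta(n)}$.

### 3.2 Equivariant Neural Networks

A network is a composition
$$\Phi=\phi_m\circ\tilde\sigma\circ\phi_{m-1}\circ\cdots\circ\tilde\sigma\circ\phi_0,\qquad m\ge1,$$
where each $\phi_i$ is affine and equivariant, and $\tilde\sigma$ applies $\sigma:\mathbb R\to\mathbb R$ to every coordinate.

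**Definition 1.** A network has *type* $Y$ if each hidden layer is a sum of copies of $\mathbb R^Y$, called channels. The $G$-set $Y$ is *universal for* $X$ if, for every continuous non-polynomial $\sigma$ and every $k$, networks of type $Y$ approximate every continuous equivariant map $(\mathbb R^X)^k\to(\mathbb R^X)^k$ uniformly on compact sets. The *universal dimension* $\operatorname{ud}(G,X)$ is the least size of such a $Y$.

By composing with equivariant embeddings and projections, a universal $Y$ also handles all input and output representations whose irreducible constituents occur in $\mathbb R^X$. This includes invariant outputs, so invariant networks of type $Y$ separate all orbits in $\mathbb R^X$.

**Remark 1.** Restricting to permutation representations loses at most a factor of two. Let $U$ be a hidden representation commuting with a continuous non-affine point-wise activation. Its matrices are monomial (Pacini et al., 2024, Theorem 1). Choose one coordinate functional in each orbit of coordinate lines, and let $Y\subset U^*$ consist of their translates. A finite group acts on a line by $\pm1$, so $|Y|\le2\dim U$. Evaluation is an equivariant embedding $U\to\mathbb R^Y$ that commutes with $\tilde\sigma$ and has an equivariant left inverse.

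## 4 Main Result

We first describe the hidden representation.

**Definition 2.** A *labelling* of a finite set $P$ is a map $\chi:P\to\{1,2,\dots\}$. Its *weight* is $\operatorname{wt}\chi=\sum_v\log\chi(v)$. An *oriented subset* is an element $\pm e_{v_1}\wedge\dots\wedge e_{v_j}$ of the exterior algebra of $\mathbb R^P$, with $j\ge0$ and distinct $v_i$. A *mark* is a pair of a labelling and an oriented subset. Let $M_\ell(P)$ be the set of marks whose labelling has weight at most $\ell$, and put
$$\Omega_n=M_{96n}([n])^{44}.$$

The number of labellings of weight at most $\ell$ is at most $4^\ell\sum_\chi\prod_v\chi(v)^{-2}\le4^\ell2^{|P|}$. Hence $|M_{96n}([n])|\le2^{195n}$ and $|\Omega_n|\le2^{8580n}$.

**Theorem 1.** For every $G\le S_n$ and every $G$-set $X$, the set $X\times\Omega_n$ is universal for $X$. In particular,
$$\operatorname{ud}(G,X)\le 2^{O(n)}|X|.$$

The proof has three steps. We show that the stabilizer of a suitable labelling in any permutation group has a simple recursive form (Lemma 2). We deduce that a network which recognizes the orbits of a group on triples of marks also recognizes them on longer tuples (Lemma 3). This allows the information carried by two groups to be merged without enlarging the hidden representation (Lemma 4). Merging can then be repeated until the whole input has been read.

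**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $G\le S_n$ and $d\ge4$, and let $Y$ be a non-empty $G$-set with $|Y|<a(G)^c$. Then two tensors in different $G$-orbits of $(\mathbb R^n)^{\otimes d}$ receive the same output from every invariant network of type $Y$, whatever its activation, depth and number of channels.

For $G=S_n$ and $X=[n]^4$, this shows that the factor $2^{O(n)}$ in Theorem 1 cannot be replaced by $2^{o(n)}$. For primitive groups, $a(G)$ gives the answer group by group.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for every primitive $G\le S_n$ with $n\ge2$ and every $d\ge4$,
$$(n\,a(G))^{c}\ \le\ \operatorname{ud}(G,[n]^d)\ \le\ n^d\,a(G)^{C}.$$
More generally, $\operatorname{ud}(G,X)\le|X|\,a(G)^C$ for every $G$-set $X$. The same holds for every transitive group whose socle is a power of a non-abelian simple group.

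The upper bound in Theorem 3 uses the classification of finite simple groups. Theorems 1 and 2 do not.

## 5 Relevant Implications

### 5.1 The Total Number of Neurons

Definition 1 allows any depth and any number of channels. These do not conceal a factor of $|G|$.

**Corollary 1.** Let $\sigma$ be real analytic and non-polynomial, and let $G\le S_n$. Some invariant network with $(2^n|X|)^{O(1)}$ neurons in total separates all orbits of $\mathbb R^X$. If $G$ is primitive and $X=[n]^d$ with $d\ge4$ fixed, the least number of neurons in such a network is $(n\,a(G))^{\Theta(1)}$.

*Proof.* Let $Y$ be universal for $X$, and let $x,x'$ lie in different orbits. Let $U_t\subseteq\mathbb R^{\{x,x'\}\times Y}$ be the space of restrictions of networks $\mathbb R^X\to\mathbb R^Y$ of type $Y$ with $t$ hidden layers, where $t=0$ means equivariant affine maps. The space $U_{t+1}$ is spanned by the equivariant affine images of $\tilde\sigma(U_t)$, so it is determined by $U_t$. It contains $U_t$, because on a finite set the identity is a combination of functions $s\mapsto\sigma(\alpha s+\beta)$, by Fact 1 of the Appendix. The chain is therefore constant from $t=2|Y|$ on.

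Each set $\tilde\sigma(U_t)$ contains a basis of its span, of size at most $2|Y|$. So the fixed architecture with $2|Y|$ layers of $2|Y|$ channels can separate any given pair of orbits. By Fact 4, some $2|X|+1$ choices of its parameters separate all pairs at once. This uses $4(2|X|+1)|Y|^3$ hidden neurons, and Theorems 1 and 3 give the upper bounds.

Conversely, a network has the type given by the disjoint union of its hidden layers, and the proof of the lower bound in Theorem 3 uses only separation. ∎

Appending an ordinary multilayer perceptron to this one fixed network gives a universal approximator of continuous invariant functions.

### 5.2 When the Regular Representation Is Needed

Theorem 3 gives an exact criterion for polynomial size.

**Corollary 2.** Fix $d\ge4$. A family of primitive groups has universal dimension $n^{O(1)}$ on tensors of order $d$ if and only if $a(G)\le n^{O(1)}$ along the family.

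Here are some values of the universal dimension, for fixed $d\ge4$ and $m\ge3$.

| Group and action | Universal dimension | Order of the group |
|---|---|---|
| $S_m$ or $A_m$ on $k$-subsets, $1\le k<m/2$ | $2^{\Theta(m)}$ | $2^{\Theta(m\log m)}$ |
| $S_3\wr S_m$ on $[3]^m$ | $2^{\Theta(m)}$ | $2^{\Theta(m\log m)}$ |
| $\mathrm{AGL}_m(q)$ on $\mathbb F_q^m$ | $q^{\Theta(m^2)}$ | $q^{\Theta(m^2)}$ |

By Fact 5, every simple group of Lie type behaves like the last row. For these groups the regular representation is optimal up to a polynomial.

## 6 Use Cases

### 6.1 Tensor Networks

A universal $A_n$-invariant tensor network on $\mathbb R^n$ needs hidden dimension at least $n^{(n-2)/2}$ (Maron et al., 2019). Universal Invariant Graph Networks likewise need tensors of order $\Omega(n)$ (Cai et al., 1992; Geerts, 2020). Theorem 1 gives dimension $2^{O(n)}$ for every subgroup of $S_n$ and every input of order $O(n/\log n)$. The additional representations identified by Pacini et al. (2024) are therefore superpolynomially more efficient than tensor powers.

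### 6.2 Set Functions and Hypergraphs

A set function, or a weighted hypergraph with edges of all sizes, is a signal on $X=\{0,1\}^n$. Its natural symmetries permute and possibly flip the coordinates. They form a subgroup of $S_2\wr S_n\le S_{2n}$, whose order can be $|X|^{\Theta(\log\log|X|)}$. Theorem 1 and Corollary 1 give the following.

**Corollary 3.** For every group of symmetries of the cube $X=\{0,1\}^n$, the universal dimension is polynomial in the input size $|X|$. For analytic non-polynomial activations, so is the number of neurons needed to separate all orbits.

## 7 Conclusions and Future Directions

We have determined the worst-case cost of universality over all permutation groups, and its cost for each primitive group on tensors of order at least four. Three problems remain. One is to find the invariant that governs imprimitive groups. Another is to treat tensors of order below four, where the lower bound can fail, as Deep Sets show for order one. The last is to find the best base of the exponential in Theorem 1.

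## A Appendix

### A.1 Results Used Without Proof

**Fact 1** (Leshno et al., 1993). If $\sigma$ is continuous and non-polynomial, the span of the functions $z\mapsto\sigma(\langle w,z\rangle+b)$ is dense in $\mathcal C(\mathbb R^j)$ for uniform convergence on compact sets.

**Fact 2** (Praeger & Saxl, 1980). A primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$.

**Fact 3** (Scott, 1980). A subgroup of a finite product of non-abelian simple groups that projects onto every factor is a direct product of full diagonal subgroups, supported on the parts of a partition of the factors.

**Fact 4** (Amir et al., 2023). If $f:\mathbb R^D\times\mathbb R^q\to\mathbb R$ is analytic, there are $\theta_0,\dots,\theta_D$ such that, for every $z$, the equalities $f(z,\theta_0)=\dots=f(z,\theta_D)=0$ imply $f(z,\cdot)\equiv0$.

**Fact 5** (from the orders and $p$-ranks in Gorenstein et al., 1998). A simple group $S$ of Lie type in characteristic $p$ has an elementary abelian $p$-subgroup of order $|\operatorname{Aut}S|^{\Omega(1)}$.

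**Fact 6** (Jaikin-Zapirain & Pyber, 2011). Every primitive irreducible subgroup of $\mathrm{GL}_e(p)$ has a normal subgroup of index $p^{O(e)}$ that is trivial, alternating of degree at most $e+2$, or quasisimple classical in characteristic $p$.

The implied constants are absolute. Facts 5 and 6 are not used for Theorems 1 and 2.

### A.2 The Structure Lemma

**Definition 3.** A *tower* on a non-empty set $P$ is a pair $(W,\mathcal E)$, with $W\le\operatorname{Sym}(P)$ and $\mathcal E$ a set of oriented subsets, built by the following rules.

* The pair $(1,\emptyset)$ is a tower.
* Let $P=P_1\sqcup(I\times J)$ with $|I|\ge6$ even. Let $(W_1,\mathcal E_1)$ and $(W_0,\mathcal E_0)$ be towers on $P_1$ and $J$, and let $j_0\in J$ be fixed by $W_0$. Put $W=W_1\times(W_0\wr\operatorname{Sym}(I))$. Let $\mathcal E$ consist of $\mathcal E_1$, a copy of $\mathcal E_0$ in each block $\{i\}\times J$, and one orientation of $I\times\{j_0\}$. Then $(W,\mathcal E)$ is a tower.

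The following properties hold by induction. The group $W$ has a fixed point. The supports of the members of $\mathcal E$ are disjoint, have even size, contain no fixed point of $W$, and are permuted by $W$. The stabilizer $W^+$ of $\mathcal E$ in $W$ satisfies
$$W^+=W_1^+\times(W_0^+\wr\operatorname{Alt}(I)).$$
In particular, $W^+$ is perfect.

Call $U\subseteq P$ *detachable* if, whenever $w\in W$ stabilizes $U$, the permutation equal to $w$ on $U$ and to the identity elsewhere lies in $W$.

**Lemma 1.** For every tower, $P$ can be split recursively into two non-empty parts, down to singletons, so that all the sets that occur are detachable.

*Proof.* If $W=1$, any splitting works. Otherwise separate $P_1$ from $I\times J$, and split off the blocks $\{i\}\times J$ one at a time. All unions of blocks are detachable. Continue by induction inside $P_1$ and inside each block, noting that an element stabilizing a non-empty subset of a block stabilizes that block. ∎

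**Lemma 2.** For every $A\le\operatorname{Sym}(P)$ there are a labelling $\chi$ of weight at most $48|P|$ and a tower with $W^+\le A_\chi\le W$.

*Proof.* Let $\Psi(A)=\sum_O\sqrt{|O|}$, summed over the orbits of $A$. Splitting orbits never decreases $\Psi$. By induction on $|A|$, we find $\chi$ and a tower satisfying:

* (a) $W^+\le A_\chi\le W$;
* (b) $\chi(v)\le|Av|$ for all $v$;
* (c) $\operatorname{wt}\chi\le48(|P|-\Psi(A))$.

For $A=1$, take $\chi\equiv1$. Assume $A\neq1$.

*Step 1: fixing points.* Suppose that (a) and (b) hold for $A_v$ and a labelling $\chi'$. Then $\chi'(v)=1$. Change this value to $|Av|$, obtaining $\chi$. By (b), all other points of $Av$ have smaller labels. Hence $A_\chi=(A_v)_{\chi'}$, and (a) and (b) hold for $A$. By iteration, (a) and (b) pass from $A_{(F)}$ to $A$ at the cost of $\log[A:A_{(F)}]$ in weight.

We are thus done by induction unless
$$\log[A:A_{(F)}]>48\big(\Psi(A_{(F)})-\Psi(A)\big)\quad\text{whenever }A_{(F)}\ne A.\tag{1}$$
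Assume (1) from now on.

*Step 2: every non-trivial orbit has a large alternating quotient.* For each orbit $O$ with $|O|>1$, choose a system $I_O$ of $m_O\ge2$ blocks, of size $b_O$, on which $A$ induces a primitive group $A^{I_O}$. Let $F_O$ contain one point of each block. Then
$$[A:A_{(F_O)}]\le|A^{I_O}|\,b_O^{m_O}.$$
The group $A_{(F_O)}$ stabilizes each block, so $\Psi$ increases by at least $(m_O-\sqrt{m_O})\sqrt{b_O}\ge m_O\sqrt{b_O}/4$. Since $\log b_O\le2\sqrt{b_O}$, inequality (1) gives $\log|A^{I_O}|>10m_O\sqrt{b_O}$. By Fact 2, $A^{I_O}$ contains $\operatorname{Alt}(I_O)$. Moreover,
$$\log m_O>10\sqrt{b_O}.\tag{2}$$

Choose $O_0$ with $m=m_{O_0}$ maximal, and put $I=I_{O_0}$. Then $m>1024$. Let $\bar A$ be the group induced on $\bigsqcup_OI_O$. Its derived subgroup projects onto each $\operatorname{Alt}(I_O)$, so Fact 3 applies. Let $D$ be the diagonal factor involving $O_0$, and let $\mathcal O$ be the set of orbits it involves.

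Since $m>6$, for each $O\in\mathcal O$ there is a unique $D$-equivariant bijection $I\to I_O$. As $D$ is normal in $\bar A$, uniqueness makes this bijection $A$-equivariant. Let $\Delta_i$ be the union of the blocks corresponding to $i\in I$, so that $A$ permutes the sets $\Delta_i$. Put
$$b=|\Delta_i|,\qquad\varphi=\sum_{O\in\mathcal O}\sqrt{b_O}\ \ge\sqrt b.$$
The group $A_{(F_{O_0})}$ stabilizes every block of every $O\in\mathcal O$. So (1) gives $m\log m+m\log b_{O_0}>12m\varphi$, whence
$$\log m>10\varphi\ge10\sqrt b.\tag{3}$$

*Step 3: lifting the alternating group.* Choose a prime $p$ with $\sqrt m/2<p\le\sqrt m$. By (2) and the choice of $m$, we have $p>b_O$ for every $O$.

For a $p$-cycle $\gamma$ on $I$, the corresponding element of $D$ has a preimage $a_\gamma\in A$ of $p$-power order. Such an element acts trivially on every invariant set of size less than $p$. Thus $a_\gamma$ has order $p$ and fixes every point outside $\bigcup_{i\in\operatorname{supp}\gamma}\Delta_i$.

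Take $\lfloor(m-1)/(p-1)\rfloor$ such cycles whose supports pairwise meet exactly in one common point $i_0$. The union $I'$ of their supports has odd size and misses at most $p-2$ points of $I$. Identify $\Delta_{\gamma^j(i_0)}$ with $J=\Delta_{i_0}$ through $a_\gamma^j$. Each $a_\gamma$ then acts as $\gamma\times\mathrm{id}$ on $I'\times J$.

Commutators of powers of these cycles give 3-cycles on all sets $\{i_0,i,i'\}$ with $i,i'$ in different supports, and these generate $\operatorname{Alt}(I')$. So $A$ contains
$$T=\operatorname{Alt}(I')\times\mathrm{id}_J,$$
acting trivially outside $I'\times J$.

Remove three points from $I'$ to obtain a set $I''$ of even size. Let $F=\bigcup_{i\in I\setminus I''}\Delta_i$ and $B=A_{(F)}$, a proper subgroup of $A$. By (3), $\log(m\,b!)\le2\sqrt m$. Therefore
$$\log[A:B]\le(\sqrt m+1)\log(m\,b!)\le4m.\tag{4}$$

*Step 4: splitting the group.* Let $P_1=P\setminus(I''\times J)$, and let $A_1$ be the group induced by $B$ on $P_1$. Let $H\le\operatorname{Sym}(J)$ be the group induced on $\Delta_i$, for $i\in I''$, by the stabilizer of $\Delta_i$ in $B$. Since $B$ contains $\operatorname{Alt}(I'')\times\mathrm{id}_J$, the group $H$ does not depend on $i$, and
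$$B\le A_1\times(H\wr\operatorname{Sym}(I'')).\tag{5}$$
We claim that
$$B\ge[A_1,A_1]\times([H,H]\wr\operatorname{Alt}(I'')).\tag{6}$$

Write $h^{(i)}$ for the permutation acting as $h$ on $\Delta_i$ and trivially elsewhere. Let $g\in B$ stabilize $\Delta_i$ and induce $h$ on it. Let $\tau\in T$ be a 3-cycle on $i$ and two points of $I'\setminus I''$. The supports of $\tau$ and $(h^{(i)})^{-1}g$ are disjoint, so
$$g\tau g^{-1}\tau^{-1}=h^{(i)}(h^{-1})^{(\tau i)}.$$
Conjugating by $T$ shows that $B$ contains $h^{(i)}(h^{-1})^{(i')}$ for all distinct $i,i'\in I''$. The commutator of two such elements sharing only the block $i$ is $[h_1,h_2]^{(i)}$. Hence $B$ contains
$$N=\Big\{((h_i),\pi):\ \pi\in\operatorname{Alt}(I''),\ \textstyle\prod_ih_i\in[H,H]\Big\},$$
acting trivially on $P_1$. The group $N$ contains the derived subgroup of $H\wr\operatorname{Sym}(I'')$. By (5), $[B,B]$ lies in $[A_1,A_1]\times N$, and it projects onto $[A_1,A_1]$. So $B$ contains this whole product, which proves (6).

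*Step 5: induction.* Apply the induction hypothesis to $A_1$ and $H$. We obtain labellings $\chi_1,\chi_0$ and towers with groups $W_1,W_0$. Form the tower with $W=W_1\times(W_0\wr\operatorname{Sym}(I''))$. Let $\chi'$ equal $\chi_1$ on $P_1$ and $\chi_0$ on each block.

By (5), $B_{\chi'}\le W$. The groups $W_1^+\le A_1$ and $W_0^+\le H$ are perfect, so (6) gives $W^+\le B$. Also, $W^+$ preserves $\chi'$. Thus (a) and (b) hold for $B$.

By Step 1 and (4), they hold for $A$ with a labelling of weight at most
$$4m+48\big(|P|-\Psi(A_1)-|I''|\,\Psi(H)\big).$$
The orbits in $\mathcal O$ contribute $\sqrt m\,\varphi$ to $\Psi(A)$, so $\Psi(A_1)\ge\Psi(A)-\sqrt m\,\varphi$. The group $H$ preserves each $J\cap O$, so $\Psi(H)\ge\varphi$. Finally, $(|I''|-\sqrt m)\varphi\ge m/2$. These inequalities give (c). ∎

### A.3 Strategies and Cosets

Let $M=M_\ell(P)$ with $\ell\ge48|P|$. Labellings and oriented subsets are viewed as marks whose other component is trivial. A subset $U$ is viewed as the labelling $1+\mathbf 1_U$, and a point as a singleton. Juxtaposition denotes concatenation of tuples.

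**Definition 4.** A *strategy of width $R$* is a non-empty set $\mathcal S$ of *positions* $(\mu,\mu')\in M^j\times M^j$, of *lengths* $0\le j\le R$, such that:

* **(S1)** for each position, $\mu'=g\mu$ for some $g\in\operatorname{Sym}(P)$;
* **(S2)** $\mathcal S$ is closed under deleting and permuting entries, in the same way on both sides;
* **(S3)** for each position of length less than $R$, there is a bijection $\beta$ of $M$ with $(\mu\xi,\mu'\beta(\xi))\in\mathcal S$ for all $\xi\in M$.

In (S3) we say that the position is *extended* by $\xi$, with *response* $\beta(\xi)$. For a position $(\pi,\pi')$ of length $j$, the set
$$\mathcal S[\pi,\pi']=\{(\mu,\mu'):(\pi\mu,\pi'\mu')\in\mathcal S\}$$
is a strategy of width $R-j$.

A *coset* is a set $gA$ with $A\le\operatorname{Sym}(P)$. Equivalently, it is a non-empty set closed under $(f,g,h)\mapsto fg^{-1}h$. A set of permutations *realizes* $(\mu,\mu')$ if one of its elements maps $\mu$ to $\mu'$. It *covers* $\mathcal S$ if it realizes every position of length at most 3. A covering set is non-empty.

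**Lemma 3.** A coset that covers a strategy of width at least $3s+7$ realizes all its positions of length $s$.

*Proof.* Let the coset be $g_0A$, and let $(\mu,\mu')$ have length $s$. Take $\chi$ and $(W,\mathcal E)$ from Lemma 2 for $A$. Extend the position by $\chi$. The response is $g\chi$ for some $g$ in the coset. After applying $g^{-1}$ to the coset and to all right-hand sides, we may assume that the coset is $A$ and the response is $\chi$.

Put $\mathcal T=\mathcal S[\chi,\chi]$ and $B=A_\chi$. Then $(\mu,\mu')\in\mathcal T$, the width of $\mathcal T$ is at least $3s+6$, and $B\le W$ realizes all positions of $\mathcal T$ of length at most 2.

*Step 1: $W$ realizes all positions of $\mathcal T$ of length $s+1$.* Say that a mark is supported in $U$ if its labelling is 1 outside $U$ and its oriented subset lies in $U$. For each set $U$ from Lemma 1, we show by induction that $W$ realizes every position $(U\nu,U'\nu')$ in which $\nu$ consists of $s+1$ marks supported in $U$. The case $U=P$ is the assertion.

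If $|U|=1$, choose $w\in W$ with $wU=U'$. It agrees on $U$ with the permutation given by (S1), so $w\nu=\nu'$.

Otherwise $U=U_1\sqcup U_2$. Factor $\nu=\nu_1\cdot\nu_2$ entry by entry, with $\nu_i$ supported in $U_i$, where labellings are multiplied and oriented subsets are wedged. Extend the position by $U_1,U_2,\nu_1,\nu_2$, reaching length $3s+6$. By (S1), the responses satisfy $\nu'=\nu_1'\cdot\nu_2'$.

Choose $w_0\in W$ mapping $(U_1,U_2)$ to $(U_1',U_2')$. By induction, choose $w_i\in W$ mapping $(U_i,\nu_i)$ to $(U_i',\nu_i')$. The element $w_0^{-1}w_i$ stabilizes the detachable set $U_i$. Hence some element of $W$ agrees with $w_1$ on $U_1$ and with $w_2$ on $U_2$. It realizes the position.

*Step 2: from $W$ to $B$.* Let $\Theta$ be the set of wedge products of subsets of $\mathcal E$. The order of the factors is irrelevant, because they have even degree. Set $\theta(\omega)=1$ if $\omega\in\Theta$, $\theta(\omega)=-1$ if $-\omega\in\Theta$, and $\theta(\omega)=0$ otherwise. For $w\in W$,
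$$\sum_{\omega\in\Theta}\theta(w\omega)=\prod_{e\in\mathcal E}\big(1+\theta(we)\big)=|\Theta|\,\mathbf 1_{W^+}(w).$$
Replace $w$ by $wa$ and sum over $a\in B$. Since $W^+\le B\le W$, we get
$$\sum_\omega m(\omega)\,\theta(w\omega)=|\Theta|\,|W^+|\,\mathbf 1_B(w).$$
Here $\omega$ runs over all oriented subsets, and $m(\omega)=\#\{(a,\omega_0)\in B\times\Theta:a\omega_0=\omega\}$ is $B$-invariant. For $\nu\in M^s$, summing over the $w\in W$ with $w\nu=\mu$ gives
$$|\Theta|\,|W^+|\cdot\#\{a\in B:a\nu=\mu\}=\sum_\omega m(\omega)f(\nu,\omega),\qquad f(\nu,\omega)=\sum_{w\in W,\ w\nu=\mu}\theta(w\omega).\tag{7}$$
The function $f$ is invariant under the simultaneous action of $W$ on its arguments.

Let $\beta$ be the bijection of (S3) at $(\mu,\mu')\in\mathcal T$. By (S1), it permutes the oriented subsets. We have $m(\beta\omega)=m(\omega)$, because $B$ realizes positions of length 1. By Step 1, $f(\mu',\beta\omega)=f(\mu,\omega)$. So (7) takes the same value at $\nu=\mu'$ as at $\nu=\mu$, where it is positive. Hence $\mu'\in B\mu$. ∎

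**Lemma 4.** Let $|P|=n$ and $\ell=96n$. If two cosets $\Gamma_1,\Gamma_2$ cover a strategy $\mathcal S$ of width at least 40, then $\Gamma_1\cap\Gamma_2$ covers $\mathcal S$.

*Proof.* *Doubling.* Let $\tilde P=P\times\{1,2\}$. Two marks $\xi^1,\xi^2$ on $P$ give a mark $\xi^1\oplus\xi^2$ on $\tilde P$, by placing the labellings side by side and wedging the oriented subsets. Each element of $M_\ell(\tilde P)$ comes from exactly two pairs, which differ by signs.

Let $\tilde{\mathcal S}$ consist of the positions $(\mu^1\oplus\mu^2,\mu'^1\oplus\mu'^2)$ over $M_\ell(\tilde P)$, of length at most 20, with $(\mu^1\mu^2,\mu'^1\mu'^2)\in\mathcal S$. It satisfies (S2), and it satisfies (S1) with a *diagonal* permutation $(g,g)$.

For (S3), two applications of (S3) in $\mathcal S$ give a weight-preserving bijection of $M^2$. This defines a 2-regular bipartite multigraph between two copies of $M_\ell(\tilde P)$ whose edges are valid extensions. A perfect matching is the required bijection. So $\tilde{\mathcal S}$ is a strategy of width 20, and $\Gamma_1\times\Gamma_2$ covers it. Since $\ell=48|\tilde P|$, Lemma 3 is available on $\tilde P$.

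*Halving.* Consider a chain $P=Q_0\supset\dots\supset Q_j\neq\emptyset$ with $|Q_{i+1}|\le\frac23|Q_i|$. Its *code* is the labelling
$$\pi(v,1)=1+\max\{i:v\in Q_i\},\qquad\pi(v,2)=1.$$
The code determines the chain, and its weight is at most $\sum_{i\ge1}|Q_i|\le2n$. For $\Gamma\subseteq\operatorname{Sym}(P)^2$, let $\Gamma\langle Q\rangle$ be the set of $(g_1,g_2)\in\Gamma$ such that $g_1$ and $g_2$ agree on $Q$.

**Claim.** Let $\pi$ be the code of a chain ending in $Q$, and let $(\pi,\pi')\in\tilde{\mathcal S}$. Let $\Gamma\subseteq\operatorname{Sym}(P)^2$ be a coset whose elements map $\pi$ to $\pi'$. If $\Gamma$ covers $\tilde{\mathcal S}[\pi,\pi']$, then so does $\Gamma\langle Q\rangle$.

The first components of all elements of $\Gamma$ map $Q$ onto the same set, so $\Gamma\langle Q\rangle$ is a coset whenever it is non-empty. The strategy $\tilde{\mathcal S}[\pi,\pi']$ has width 19, so by Lemma 3 the coset $\Gamma$ realizes its positions of length 4. We use induction on $|Q|$. Fix a position $(\mu,\mu')$ of this strategy of length at most 3.

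If $Q=\{v\}$, let $v'$ be the common image of $v$ under the first components of $\Gamma$. Extend $(\mu,\mu')$ by the point $(v,2)$. The diagonal form of (S1) forces the response $(v',2)$. An element of $\Gamma$ realizing the extended position lies in $\Gamma\langle Q\rangle$.

Otherwise, split $Q=Q^1\sqcup Q^2$ as evenly as possible, and let $\pi_1,\pi_2$ be the codes of the two longer chains. Extend $(\mu,\mu')$ by them, with responses $\pi_1',\pi_2'$. The two codes have the same stabilizer in $\operatorname{Sym}(P)^2$, and this stabilizer fixes $\pi$. Hence an element of $\operatorname{Sym}(P)^2$ that maps one $\pi_i$ to $\pi_i'$ maps $(\pi,\pi_1,\pi_2)$ to $(\pi',\pi_1',\pi_2')$. In a position containing one pair $(\pi_i,\pi_i')$, the responses to the other two codes are therefore forced.

This has two consequences. First, $\tilde{\mathcal S}[\pi_1,\pi_1']$ and $\tilde{\mathcal S}[\pi_2,\pi_2']$ have the same positions of length at most 3, and $(\mu,\mu')$ is one of them. Second, each such position $(\nu,\nu')$ gives a position $(\pi_1\nu,\pi_1'\nu')$ of $\tilde{\mathcal S}[\pi,\pi']$, which $\Gamma$ realizes. So the coset $\Gamma_0=\{g\in\Gamma:g\pi_1=\pi_1'\}$ covers both strategies.

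By induction, $\Gamma_0\langle Q^1\rangle$ covers both. By induction again, so does $\Gamma_0\langle Q^1\rangle\langle Q^2\rangle\subseteq\Gamma\langle Q\rangle$. In particular it realizes $(\mu,\mu')$, which proves the claim.

Apply the claim to the chain consisting of $P$ alone. It shows that $\{(g,g):g\in\Gamma_1\cap\Gamma_2\}$ covers $\tilde{\mathcal S}$. Taking marks that are trivial on the second copy of $P$ finishes the proof. ∎

### A.4 Proof of Theorem 1

Let $P=[n]$, $M=M_{96n}(P)$, $Y=X\times M^{44}$ and $V=(\mathbb R^X)^k$. For $x\in V$ and $u\in X$, write $x_u\in\mathbb R^k$ for the value at $u$. Let $\mathcal N$ be the closure of the set of networks $V\to\mathbb R^Y$ of type $Y$.

By Fact 1, a layer can approximate the identity, so networks of different depths can be run in parallel. By Fact 1 again, $\mathcal N$ is closed under applying a continuous function entry-wise to finitely many of its members. It is closed under equivariant affine maps, and it contains the $k$ components of $x\mapsto(x_u)_{(u,\mu)\in Y}$.

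Fix $x,x'\in V$. Write $y\approx y'$ if $h(x)_y=h(x')_{y'}$ for all $h\in\mathcal N$. If $y=(u,\mu)\approx y'=(u',\mu')$, then:

* **(E1)** $x_u=x'_{u'}$;
* **(E2)** there is a bijection $\beta$ of $Y$ such that, for every $z$, we have $z\approx\beta(z)$ and $(y',\beta(z))\in G\cdot(y,z)$.

Property (E1) is clear. For (E2), partition the finite set $\{x,x'\}\times Y$ into the classes on which all members of $\mathcal N$ are constant. The indicator of each class is the restriction of some $h\in\mathcal N$. Apply to $h$ the $0/1$ matrix of a $G$-orbit $O\subseteq Y\times Y$, which is equivariant. This shows that the class contains as many $(x,z)$ with $(y,z)\in O$ as $(x',z')$ with $(y',z')\in O$. Matching these sets, for all classes and orbits, gives $\beta$.

**Lemma 5.** If $(u,\mu)\approx(u',\mu')$, then some $g\in G$ satisfies $gx=x'$ and $gu=u'$.

*Proof.* For arbitrary $u,u'\in X$, let $\mathcal S^{u,u'}$ be the set of pairs $(\mu,\mu')$ of tuples of equal length at most 44 with $(u,\mu)\approx(u',\mu')$. Short tuples are padded with trivial marks.

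If this set is non-empty, it is a strategy of width 44. Indeed, (E2) gives (S1) directly. It gives (S2) when $z$ is obtained by deleting or permuting marks, and (S3) when $z$ ranges over the elements $(u,\mu\xi)$. Property (E2) also shows that $\{g\in G:gu=u'\}$ covers $\mathcal S^{u,u'}$.

For $Z,Z'\subseteq X$, the set
$$\operatorname{Iso}(Z,Z')=\{g\in G:\ gZ=Z',\ x'_{gz}=x_z\text{ for all }z\in Z\}$$
is a coset or is empty. A *description* $\pi$ is either a subset $Q\subseteq P$, or a triple $(Q,v,U)$ with $v\notin Q$ and $\emptyset\ne U\subseteq G_{(Q)}v$. We view it as a tuple of one or three marks. Define
$$Z(u,Q)=G_{(Q)}u,\qquad Z(u,(Q,v,U))=\{gu:\ g\in G_{(Q)},\ g^{-1}v\in U\}.$$
Then $hZ(u,\pi)=Z(hu,h\pi)$ for all $h\in G$.

**Claim.** If $\pi$ is a description and $(\pi,\pi')\in\mathcal S^{u,u'}$, then $\operatorname{Iso}(Z(u,\pi),Z(u',\pi'))$ covers $\mathcal S^{u,u'}[\pi,\pi']$.

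We prove this for all $u,u'$ at once, by downward induction on $|Q|$. For a given $|Q|$, we first treat the triples in order of increasing $|U|$, and then the subsets. Fix a position $(\mu,\mu')$ of $\mathcal S^{u,u'}[\pi,\pi']$ of length at most 3.

*Case $\pi=P$.* The two sets are $\{u\}$ and $\{u'\}$. By (E1), the coset is $\{g\in G:gu=u'\}$, which covers.

*Case $\pi=Q\ne P$, or $\pi=(Q,v,\{t\})$.* Here $Z(u,\pi)=Z(u_1,\pi_1)$ for a description $\pi_1$ treated earlier. In the first situation, take $u_1=u$ and $\pi_1=(Q,v,G_{(Q)}v)$ for any $v\notin Q$. In the second, choose $g_0\in G_{(Q)}$ with $g_0t=v$, and take $u_1=g_0u$ and $\pi_1=Q\cup\{v\}$.

Apply (E2) with $y=(u,\pi\mu)$ and $z=(u_1,\pi_1\mu)$. We obtain $h\in G$ with $h(u,\pi\mu)=(u',\pi'\mu')$ and
$$(u_1,\pi_1\mu)\approx(hu_1,(h\pi_1)\mu').$$
Since $Z(hu_1,h\pi_1)=hZ(u,\pi)=Z(u',\pi')$, the induction hypothesis shows that the required coset realizes $(\mu,\mu')$.

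*Case $\pi=(Q,v,U)$ with $|U|\ge2$.* Split $U=U_1\sqcup U_2$ into non-empty parts. This gives descriptions $\pi_1,\pi_2$ with $Z(u,\pi)=Z(u,\pi_1)\cup Z(u,\pi_2)$. Extend $(\mu,\mu')$ by $U_1$. The response $U_1'$ determines $\pi_1',\pi_2'$ in the same way.

The strategy $\mathcal T=\mathcal S^{u,u'}[\pi U_1,\pi'U_1']$ has width 40 and contains $(\mu,\mu')$. By (E2), each of its positions belongs to both strategies $\mathcal S^{u,u'}[\pi_i,\pi_i']$. By induction, both cosets $\operatorname{Iso}(Z(u,\pi_i),Z(u',\pi_i'))$ cover $\mathcal T$. By Lemma 4, so does their intersection, which lies in $\operatorname{Iso}(Z(u,\pi),Z(u',\pi'))$. This proves the claim.

Now let $u,u'$ be as in the lemma. Let $O$ be an orbit of $X$, and let $(\nu,\nu')\in\mathcal S^{u,u'}$ have length at most 3. For $u_1\in O$, property (E2) gives $u_1'\in O$ with $(\nu,\nu')\in\mathcal S^{u_1,u_1'}[\emptyset,\emptyset]$. As $Z(u_1,\emptyset)=Z(u_1',\emptyset)=O$, the claim shows that $\operatorname{Iso}(O,O)$ realizes $(\nu,\nu')$.

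So every $\operatorname{Iso}(O,O)$ covers $\mathcal S^{u,u'}$, and so does $\{g\in G:gu=u'\}$. By repeated use of Lemma 4, these cosets have a common element. ∎

To finish the proof of Theorem 1, let $F:V\to\mathbb R^X$ be continuous and equivariant, and let $K\subset V$ be compact. The functions $(x,y)\mapsto h(x)_y$, for $h\in\mathcal N$, form a unital algebra on $K\times Y$. By Lemma 5, the function $(x,(u,\mu))\mapsto F(x)_u$ agrees at any two points that this algebra does not separate. By the Stone–Weierstrass theorem, it lies in the uniform closure of the algebra.

Averaging over $\mu$ is an equivariant linear map $\mathbb R^Y\to\mathbb R^X$, so networks of type $Y$ approximate $F$ on $K$. Several output channels are handled in parallel. ∎

### A.5 Proof of Theorem 2

Write $|\alpha|$ for the number of non-zero coordinates of a vector $\alpha$, and let $\delta=2^{-45}$.

**Lemma 6.** Let $p$ be prime, let $t=\lfloor\delta r\rfloor\ge1$, and let $\mathcal Y\subseteq\mathbb F_p^r$ satisfy $|\mathcal Y|\le p^{t/2}$. There are $\lambda_0,\dots,\lambda_r\in\mathbb F_p^r$ with $|\lambda_i|\le4$ such that $\Lambda(\alpha)=\sum_i\alpha_i\lambda_i$ satisfies
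$$\Lambda(\alpha)\ne0\ \text{ if }1\le|\alpha|\le2t,\qquad\Lambda(\alpha)\notin\mathcal Y\ \text{ if }t<|\alpha|\le2t.$$

*Proof.* For each $i$, draw four independent uniform indices in $[r]$, and let $\lambda_i$ be the sum of the corresponding basis vectors. Consider a set of $w\le2t$ values of $i$. The probability that at least $5w/4$ of its $4w$ draws repeat an earlier one is at most $2^{4w}(4w/r)^{5w/4}$. There are at most $(6r/w)^w$ such sets, and the product of these two bounds is at most $3^{-w}$.

We can therefore fix draws for which this happens for no set. In each set, at least $3w/2$ indices are then drawn exactly once. Thus
$$3w/2\le|\Lambda(\alpha)|\le4w\qquad\text{whenever }|\alpha|=w\le2t.$$

Now apply one uniformly random monomial matrix to all the $\lambda_i$. This preserves the displayed bounds, and makes $\Lambda(\alpha)$ uniform among the vectors with the same number of non-zero coordinates. With $q=r(p-1)/w$, there are at least $(q/4)^{3w/2}$ such vectors, and at most $(6q)^w$ vectors $\alpha$ with $|\alpha|=w$. Since $q\ge p/(4\delta)$, the expected number of $\alpha$ violating the second condition is at most
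$$|\mathcal Y|\sum_{t<w\le2t}(48/\sqrt q)^w\le p^{t/2}\sum_{w>t}(3\sqrt p)^{-w}<1.\qquad∎$$

*Proof of Theorem 2.* We take $c=\delta/4$. The hypothesis forces $G\ne1$. Let $E\cong\mathbb Z_p^r$ be a subgroup of order $a(G)$, and put $t=\lfloor\delta r\rfloor$.

If $t=0$, then $|Y|<p$, so $E$ acts trivially on $Y$. Choose $g\in E$ and a tensor $x\neq gx$. The first affine map of any network takes the same value at $x-gx$ and at $0$, and we are done.

Assume $t\ge1$, so that $|Y|\le p^{t/2}$. Put $\zeta=e^{2\pi\mathrm i/p}$, and write the characters of $E$ as $g\mapsto\zeta^{\lambda(g)}$ with $\lambda\in\operatorname{Hom}(E,\mathbb F_p)$. The characters occurring in a transitive permutation representation of $E$ form a subspace.

Since $E$ is faithful on $[n]$, we can choose a basis of $\operatorname{Hom}(E,\mathbb F_p)\cong\mathbb F_p^r$ among the characters occurring in $\mathbb C^n$. Every $\lambda$ with $|\lambda|\le4$ then occurs in $(\mathbb C^n)^{\otimes d}$. Apply Lemma 6 to the set $\mathcal Y$ of characters occurring in $\mathbb C^Y$.

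*The two inputs.* The map $g\mapsto(\lambda_i(g))_i$ from $E$ to $\mathbb F_p^{r+1}$ is not surjective. Choose $b$ outside its image. Let $v_i\ne0$ be a tensor transforming by the character $\lambda_i$, chosen real if $p=2$. Put
$$z=\sum_i\operatorname{Re}v_i,\qquad z'=\sum_i\operatorname{Re}(\zeta^{b_i}v_i).$$
By Lemma 6, $\lambda_i\ne0$, and $\lambda_i\ne\pm\lambda_j$ for $i\ne j$. Comparing isotypic components shows that $z'\notin Ez$.

Let $x_0$ be a real tensor whose level sets are the $E$-orbits on $[n]^d$. An element of $G$ fixing $x_0$ preserves every $E$-orbit on pairs. It therefore acts on each $E$-orbit in $[n]$ as some element of $E$ does. So $G_{x_0}$ is elementary abelian, and it equals $E$ by maximality.

Put $x=x_0+\eta z$ and $x'=x_0+\eta z'$. For small $\eta>0$, the equality $gx=x'$ with $g\in G$ forces $gx_0=x_0$, and hence $g\in E$ and $gz=z'$. So $x$ and $x'$ lie in different $G$-orbits.

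*The networks.* Let $D=\{\Lambda(\alpha):|\alpha|\le t\}$. By Lemma 6, each element of $D$ has a unique such expression. Define $\gamma(\Lambda(\alpha))=\sum_i\alpha_ib_i$ using that expression. Call a pair $(h,h')$ in a real representation of $E$ *twisted* if its complex isotypic components satisfy
$$h_\lambda=h'_\lambda=0\quad(\lambda\notin D),\qquad h'_\lambda=\zeta^{\gamma(\lambda)}h_\lambda\quad(\lambda\in D).$$
The pair $(x,x')$ is twisted. Equivariant affine maps preserve twisted pairs, because $\gamma(0)=0$.

To see that activations preserve them too, consider one $E$-orbit $O$ in one channel. Let $L\subseteq\mathcal Y$ be its subspace of characters. Suppose that $\Lambda(\alpha),\Lambda(\alpha')\in L$ with $|\alpha|,|\alpha'|\le t$. Then $\Lambda(\alpha+\alpha')\in\mathcal Y$ and $|\alpha+\alpha'|\le2t$, so Lemma 6 gives $|\alpha+\alpha'|\le t$. Hence $D\cap L$ is a subspace, and $\gamma$ is linear on it.

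Choose $g_O\in E$ with $\lambda(g_O)=\gamma(\lambda)$ for all $\lambda\in D\cap L$. A pair in $\mathbb R^O$ is twisted exactly when $h$ is fixed by the annihilator of $D\cap L$ and $h'=g_Oh$. Every point-wise map preserves these two conditions.

The pair of outputs is therefore twisted. For an invariant output, this means that the two outputs are equal. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Suppose that invariant networks of type $Y$ separate all orbits of $(\mathbb R^n)^{\otimes d}$. Every irreducible constituent $\rho$ of $\mathbb C^n$ must occur in $\mathbb C^Y$. Otherwise, by Schur's Lemma, some non-zero input is identified with $0$ by every first layer. By transitivity, $\rho$ has multiplicity at most $\dim\rho$ in $\mathbb C^n$. Thus $n\le\sum_\rho(\dim\rho)^2\le|Y|^2$. Together with Theorem 2, this proves the bound.

**Passing to subgroups.** Let $\deg B\ge1$ be the least degree of a faithful permutation representation of $B$, and define
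$$\kappa(G)=\min_{B\le G}\,[G:B]\,2^{\deg B}.$$
Suppose that a $B$-equivariant network $\Phi$ of type $Y$ approximates a $G$-equivariant map on a $G$-invariant compact set. Then so does
$$x\mapsto\frac1{[G:B]}\sum_{gB\in G/B}g\,\Phi(g^{-1}x).$$
This is a $G$-equivariant network whose type is the induced set $G\times_BY$, of size $[G:B]|Y|$. Theorem 1 therefore gives $\operatorname{ud}(G,X)\le|X|\,\kappa(G)^{8580}$. It remains to prove that $\kappa(G)\le a(G)^{O(1)}$.

The definition gives $\kappa(A)\le2|A|$. By taking intersections, direct products and wreath products of the minimizing subgroups, it also gives
$$\kappa(H)\le\kappa(A)\le[A:H]\kappa(H)\ \text{ for }H\le A,$$
$$\kappa(A\times A')\le\kappa(A)\kappa(A'),\qquad\kappa(A\wr S_k)\le\kappa(A)^k.$$
A primitive group either has socle $S^k$ with $S$ non-abelian simple, or is affine (Dixon & Mortimer, 1996, Chapter 4).

**Socle $S^k$.** Here $G\le\operatorname{Aut}(S)\wr S_k$ and $a(G)\ge a(S)^k$. It suffices to show that $\kappa(\operatorname{Aut}S)\le a(S)^{O(1)}$. For $S=A_m$ with $m\ge7$, we have $\kappa(S_m)\le2^m$ and $a(S)\ge3^{\lfloor m/3\rfloor}$. For groups of Lie type, use Fact 5. Only finitely many simple groups remain.

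**Affine groups.** Let $G=V\rtimes H$, with $H$ irreducible on the $\mathbb F_p$-space $V$. Then $a(G)\ge|V|$ and $\kappa(G)\le|V|\kappa(H)$.

Choose a decomposition $V=V_1\oplus\dots\oplus V_k$ permuted by $H$, with $k$ maximal, and put $v=|V_1|$. For $B\le H$, let $B_i$ be the group induced on $V_i$ by the stabilizer of $V_i$ in $B$. The groups $H_i$ are primitive irreducible linear groups.

The group $B$ embeds in a product of wreath products $B_i\wr S_{k_i}$, one for each of its orbits on the summands, with $\sum k_i=k$. Since $v^k=|V|$, it suffices to find $B\le H$ with
$$[H:B]\le a(G)^{O(1)},\qquad\kappa(B_i)\le v^{O(1)}\ \text{ for all }i.\tag{8}$$

Let $L_1\trianglelefteq H_1$ be given by Fact 6, and let $L_i\trianglelefteq H_i$ be its conjugates. By Clifford's theorem and primitivity, the center $Z(L_i)$ is cyclic of order dividing $v-1$. Hence every subgroup of $H_i$ that meets $L_i$ inside $Z(L_i)$ has order $v^{O(1)}$.

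If $L_1$ is trivial or alternating, or if $|L_1/Z(L_1)|\le[H_1:L_1]$, then $B=H$ satisfies (8). So assume that $S=L_1/Z(L_1)$ is classical and that $|S|>[H_1:L_1]$. Let $K$ be the kernel of the action of $H$ on the summands. Since $K_i\trianglelefteq H_i$ and $L_i$ is quasisimple, one of the following cases holds for all $i$.

*Case $K_i\cap L_i\le Z(L_i)$.* Apply Lemma 2 to $H/K\le S_k$. The labelling has $2^{O(k)}$ translates and $[W:W^+]\le2^k$, so $W^+$ has index $2^{O(k)}$ in $H/K$.

Let $m=\max(5,\lceil\log|\mathrm{GL}(V_1)|\rceil)\le v^{O(1)}$. In the recursive description of $W^+$, replace each $\operatorname{Alt}(I)$ with $|I|\le m$ by the trivial group. The members of $\mathcal E$ have disjoint supports, so the resulting subgroup has index at most $m^k$ in $W^+$. Every composition factor of its point stabilizers is alternating of degree at least $m$, and so has order greater than $|\mathrm{GL}(V_1)|$.

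Let $B$ be the preimage of this subgroup in $H$. Its index is $|V|^{O(1)}$. Each $B_i/K_i$ is a quotient of a point stabilizer and has order at most $|\mathrm{GL}(V_1)|$, so it is trivial. Thus $|B_i|=|K_i|\le v^{O(1)}$, and (8) holds.

*Case $L_i\le K_i$.* Let $N=K\cap\prod_iL_i$. The group $K/N$ embeds in $\prod_iH_i/L_i$, so it has no composition factor $S$. Hence $N$ projects onto each $L_i$. By Fact 3, the image $\bar N$ of $N$ in $\prod_iL_i/Z(L_i)$ is a product $S^t$ of diagonal factors. The kernel of $N\to\bar N$ has order prime to $p$, so the two groups have isomorphic Sylow $p$-subgroups. Fact 5 now gives $|\operatorname{Aut}S|^t\le a(G)^{O(1)}$.

Conjugation on $\bar N$ defines a homomorphism $H\to\operatorname{Aut}(S)\wr S_t$. Let $B$ be the preimage of $S_t$, which has index at most $|\operatorname{Aut}S|^t$. An element of $B$ that stabilizes $V_i$ normalizes the diagonal factor involving $i$, and hence centralizes it. So $B_i$ centralizes $L_i/Z(L_i)$. It follows that $B_i\cap L_i\le Z(L_i)$, and (8) holds. ∎
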